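\documentclass[12pt,reqno]{amsart}
\usepackage[scale=.84]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HC}{\mathcal H}
\newcommand{\DC}{\mathcal D}
\newcommand{\KC}{\mathcal K}
\newcommand{\e}{\mathbf e}
\newcommand{\wick}[1]{{:}#1{:}}

\title[Strong approximation by Hermite processes]{Sharp exponents in the strong approximation of moment estimators by Rosenblatt and Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be the partial sum process of the $q$th Hermite polynomial of a sampled stationary Gaussian process with long memory. For $q=2$ it is the cumulative error of the second moment estimator. In the non-central regime, $S$ rescales to a Hermite process $R$ of index $\alpha\in(\frac12,1)$, and the usual coupling has an error of order $\sqrt t$. We prove a theorem of Koml\'os--Major--Tusn\'ady type for this non-Gaussian limit. The error can be made $O(t^{(1-\alpha)/(4\alpha-1)+\varepsilon})$ almost surely, and $O(t^{1-\alpha+\varepsilon})$ in mean. Both exponents are optimal unless an explicit constant vanishes. We also find the exact resolution at which the two processes become indistinguishable in total variation. The bounds are uniform in the sampling step. They apply to the drift estimator of the fractional Ornstein--Uhlenbeck process with $H>\frac34$ and to Hermite variations of fractional Brownian motion.
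\end{abstract}

\maketitle

\section{Introduction}

Rates of convergence for moment estimators of Gaussian models are the subject of \cite{EV,DEKN}, among others. Es-Sebaiy and Chen \cite{EC} recently improved the Berry--Esseen bounds for the second moment estimator (SME) under high-frequency sampling. They assume a square integrable covariance, so their limit is normal. Here we treat the complementary case of a non-Gaussian limit, and we approximate the whole trajectory of the estimator.

Consider a centered stationary Gaussian process $Z$ with covariance $\rho(t)\sim at^{-\gamma}$, sampled at $t_i=i\Delta$, where $0<\Delta\le1$. Put $T_n=n\Delta$. For an integer $q\ge2$ with $q\gamma<1$, define
\[
Z^\Delta_t:=Z_{\Delta\lfloor t/\Delta\rfloor},\qquad S_t:=\int_0^t\wick{(Z_u^\Delta)^q}\,du,
\]
where the colons denote the Wick power. When $q=2$,
\[
S_{T_n}=T_n\big(v_n(Z)-\rho(0)\big),\qquad v_n(Z):=\frac1n\sum_{i=0}^{n-1}Z_{t_i}^2 .
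\]
Set
\[
\alpha:=1-\frac{q\gamma}2\in\Big(\frac12,1\Big),\qquad \tau:=\frac{1-\alpha}{4\alpha-1}.
\]
By the theorem of Dobrushin, Major and Taqqu \cite{DM,Ta}, $(T^{-\alpha}S_{Tt})_{t\geq0}$ converges in law to a Hermite process $R$ of order $q$. For $q=2$ this is the Rosenblatt process. We ask how close $S$ and $R$ can be on one probability space.

Under Assumption $(\mathcal L)$ of Section \ref{main}, the answer has two parts.

(i) For every $\varepsilon>0$ there are couplings for which, respectively,
\begin{equation}\label{intro1}
S_t-R_t=O(t^{\tau+\varepsilon})\ \text{ almost surely},\qquad
\E\sup_{t\le T}|S_t-R_t|\le CT^{1-\alpha+\varepsilon}.
\end{equation}
Note that $\tau<1-\alpha<\frac12$. In addition,
\begin{equation}\label{intro2}
d_{TV}\big((S_{j\ell})_{j\le k},(R_{j\ell})_{j\le k}\big)\le C\sqrt k\,\ell^{1-2\alpha}.
\end{equation}
See Theorems \ref{tv} and \ref{strong}.

(ii) Suppose that the constant $b_\Delta$ of \eqref{b} is nonzero. Then neither exponent in \eqref{intro1} can be lowered. Moreover, the distance in \eqref{intro2} tends to $1$ when $\ell$ is large and $\sqrt k\,\ell^{1-2\alpha}\to\infty$. Thus, on $[0,T]$, the transition in total variation occurs at the resolution $\ell\asymp T^{1/(4\alpha-1)}$. See Theorem \ref{lower}.

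We do not know whether $\varepsilon$ can be removed from \eqref{intro1}. The boundary case $q\gamma=1$ and sums of several Hermite polynomials are not treated.

The closest earlier results fall into two groups.
\begin{itemize}
\item \emph{Gaussian limits.} Optimal couplings of independent sums with Brownian motion are due to Koml\'os, Major and Tusn\'ady \cite{KMT}. Berkes, Liu and Wu \cite{BLW} reached the same polynomial rates under weak dependence. Chatterjee \cite{Ch} obtained strong couplings through integration by parts. For long memory sums of Hermite rank one, whose limit is fractional Brownian motion, see \cite{CCK}.
\item \emph{Non-Gaussian limits.} The standard method builds $S$ and $R$ from the same Gaussian noise and estimates the difference in $L^2$. For fractional Gaussian noise, Breton and Nourdin \cite{BN} obtain in this way the error $O(\sqrt T)$. They deduce $d_{TV}(T^{-\alpha}S_T,R_1)=O(T^{(1-2\alpha)/(2q)})$. Kolmogorov bounds for more general functionals are derived from mean square estimates in \cite{ALOV}. We know of no earlier coupling of the paths in this setting with error $o(\sqrt T)$.
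\end{itemize}

The dyadic scheme of \cite{KMT} uses the independence of the Haar coefficients of Brownian motion, which has no counterpart for $R$. We keep its order, from coarse to fine scales, and work on the underlying Gaussian space. First we interpolate between the two Gaussian inputs, as Kahane \cite{Ka} did for Wick exponentials. This produces a second order operator. We turn it into a transport term by integration by parts, in the spirit of \cite{Ch,LNP}. The main new ingredient is a family of vector fields, each of which changes the increment over one interval at unit speed and changes nothing outside that interval. The disturbance created inside the interval is then absorbed at finer scales.

Section \ref{tools} collects the tools. Section \ref{main} contains the main theorems with their proofs. Section \ref{appl} applies them to two fractional models.

\section{Elements of Malliavin calculus on Wiener space}\label{tools}

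Only finite-dimensional calculus is needed, with constants that do not depend on the dimension. References are \cite{NP,Nu}.

Let $Y$ be a centered Gaussian vector and $\HC$ its Cameron--Martin space, so that $Y$ is standard Gaussian in $\HC$. The norm $\|h\|_\HC$ is the smallest $C$ such that $|\Lambda(h)|\le C\|\Lambda(Y)\|_2$ for all linear forms $\Lambda$. We write $D_h$ for the derivative in the direction $h$, $\delta$ for the divergence, $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{k,p}$ for the norm of $\mathbb D^{k,p}$. We have
\begin{equation}\label{ibp}
\E[D_uG]=\E[G\delta(u)],\qquad \delta(Gu)=G\delta(u)-D_uG .
\end{equation}
For $1<p<\infty$, the inequalities of Meyer and H\"older read
\begin{equation}\label{meyer}
\|\delta(u)\|_{k,p}\le C_{k,p}\|u\|_{k+1,p},\qquad \|GG'\|_{k,p}\le C_{k,p}\|G\|_{k,2p}\|G'\|_{k,2p}.
\end{equation}
By hypercontractivity, a polynomial $G$ of degree at most $d$ satisfies
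\begin{equation}\label{hyper}
\|G\|_{k,p}\le C_{d,k,p}\|G\|_2 .
\end{equation}

If $\xi$ is centered Gaussian with variance $v$, then $\wick{\xi^k}=H_k(\xi;v)$. Here $H_k(x;v)=v^{k/2}H_k(x/\sqrt v)$ and $H_k$ is the monic Hermite polynomial. These polynomials satisfy
\begin{equation}\label{heat}
\partial_xH_k=kH_{k-1},\qquad \partial_vH_k+\tfrac12\partial_x^2H_k=0 .
\end{equation}
The diagram formula expresses $\E\prod_i\wick{\xi_i^{k}}$ as a linear combination of products $\prod_{\{i,j\}}\E[\xi_i\xi_j]$. Each product runs over the edges of a loopless multigraph whose vertices all have degree $k$. We will combine it with Finner's inequality \cite{Fi}: if $f_1,\dots,f_m$ are functions on a product of probability spaces, and each coordinate appears in at most $q$ of them, then
\begin{equation}\label{finner}
\int\prod_i|f_i|\le\prod_i\|f_i\|_{L^q}.
\end{equation}

The total variation, Kolmogorov and Wasserstein distances are denoted by $d_{TV}$, $d_{Kol}$ and $d_W$. For a metric $d$ inducing the usual topology of $\R^n$, Kantorovich duality states that the minimum of $\E\,d(U,V)$ over all couplings equals the supremum of $|\E\varphi(U)-\E\varphi(V)|$ over functions that are $1$-Lipschitz for $d$. We use it when $d$ is a norm or the minimum of a norm and $1$. By mollification, $\varphi$ may then be taken of class $C^2$ with bounded first and second derivatives. We call such functions \emph{test functions}.

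\section{Main results}\label{main}

Fix $q\ge2$ and $\gamma\in(0,1/q)$. Only the sequence $(Z_{i\Delta})$ is used, so stationary sequences are covered by taking $\Delta=1$.

\medskip
\noindent\textbf{Assumption $(\mathcal L)$.} There are $a>0$, $\eta\in(0,\gamma]$, $C_0>0$ and an integer $n_0\ge1$ such that $\rho(0)\le C_0$ and
\[
|\rho(t)-at^{-\gamma}|\le C_0t^{-1-\eta}\qquad(t\in\Delta\N,\ t\ge1).
\]
Moreover $\rho(k\Delta)=\int_{-\pi/\Delta}^{\pi/\Delta}e^{ik\Delta x}\phi_\Delta(x)\,dx$, where
\[
C_0\,\phi_\Delta(x)\ge\phi^0(x):=\big(|x|^{1-\gamma}+|x|^{2n_0}\big)^{-1}.
\]

This assumption is in force throughout the section. The constants $C,c>0$ depend on $q,\gamma,a,\eta,C_0,n_0$ and on auxiliary exponents such as $\varepsilon$. They never depend on $\Delta$, on the horizon $T$, or on the parameters $\sigma$ and $s$ introduced below.

Let $W$ be the Gaussian noise with covariance $a|t-t'|^{-\gamma}$. It is a multiple of the derivative of a fractional Brownian motion of index $1-\gamma/2$, and its spectral density is a multiple of $|x|^{\gamma-1}$. For $\sigma\in\{\Delta,\Delta/2,\Delta/3,\dots\}$, let $W^\sigma$ be the step process obtained by averaging $W$ over each $[j\sigma,(j+1)\sigma)$. The Hermite process is the continuous version of the $L^2$ limit
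\[
R_t:=\lim_{\sigma\to0}\int_0^t\wick{(W_u^\sigma)^q}\,du .
\]
It is $\alpha$-self-similar and has stationary increments.

The covariance kernel $r$ of either $Z^\Delta$ or $W^\sigma$ satisfies
\begin{equation}\label{cov}
|r(t,t')|\le C|t-t'|^{-\gamma},\qquad\big|r(t,t')-a|t-t'|^{-\gamma}\big|\le C|t-t'|^{-1-\eta}.
\end{equation}
Indeed, rounding or averaging moves each argument by at most $1$, and $\eta\le\gamma$. Near the diagonal we use $\rho(0)\le C_0$ and $\E(W_t^\sigma)^2=C\sigma^{-\gamma}$.

A \emph{grid interval} is an interval $[t,t')$ with endpoints in $\Delta\mathbb Z$. Fix a grid interval $[0,T)$. Take $Z$ and $W$ independent, and put, for $s\in[0,1]$,
\[
Y:=\sqrt{1-s}\,Z^\Delta+\sqrt s\,W^\sigma,\qquad F(A)=F^s(A):=\int_A\wick{Y_t^q}\,dt\quad(A\subset[0,T)).
\]
Then $Y$ is a Gaussian vector in the finite-dimensional space of $\sigma$-step functions on $[0,T)$, and its covariance also satisfies \eqref{cov}. We apply Section \ref{tools} to this vector.

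We will cut $[0,T)$ into grid intervals $B$ whose lengths lie between $1$ and a constant. These are called \emph{cells}. A vector indexed by the cells is viewed as a signed measure on their unions, and $\e_B$ is the unit mass on $B$. In particular we write $F=(F(B))_B$.

We begin with three lemmas.

\begin{lemma}\label{interp}
For $0<s<1$ there is a symmetric random matrix $M$ such that, for every test function $\varphi$,
\begin{equation}\label{deriv}
\frac{d}{ds}\E\varphi(F^s)=\E\sum_{B,B'}M(B,B')\,\partial_B\partial_{B'}\varphi(F).
\end{equation}
For every $p\geq2$ it satisfies
\begin{equation}\label{M}
\|M(B,B')\|_{2,p}\le C\big(1+\operatorname{dist}(B,B')\big)^{-1-\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\dot r$ be the covariance of $W^\sigma$ minus that of $Z^\Delta$. Write $\varphi(F^s)=\Phi(s,Y)$, where the first argument accounts for the variance in the Wick powers. In the coordinates given by the values of $Y$, Gaussian interpolation yields
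\[
\frac d{ds}\E\Phi=\E\,\partial_s\Phi+\frac12\sum_{j,k}\dot r_{jk}\,\E\,\partial_j\partial_k\Phi .
\]
The terms containing first derivatives of $\varphi$ cancel by \eqref{heat}. What remains is \eqref{deriv}, with
\[
M(B,B')=\frac{q^2}2\int_B\int_{B'}\wick{Y_t^{q-1}}\ \dot r(t,t')\ \wick{Y_{t'}^{q-1}}\,dt'dt .
\]
By the diagram formula, $\E M(B,B')^2$ is a finite combination of integrals over $(B\times B')^2$. Each integrand has two factors $\dot r$, the other factors are covariances of $Y$, and every variable occurs in exactly $q$ factors. Since $q\gamma<1$, \eqref{cov} bounds the $L^q$ norm of a covariance on any product of two cells by $C$. It also gives
\[
\|\dot r\|_{L^q(B\times B')}\le C(1+\operatorname{dist}(B,B'))^{-1-\eta}.
\]
Now \eqref{M} follows from \eqref{finner} and \eqref{hyper}.
\end{proof}

\begin{lemma}\label{bump}
Let $s\in[0,1]$. To every grid interval $A\subset[0,T)$ with $|A|\ge8$ one can attach $\psi_A\in\HC$ such that $0\le\psi_A\le\mathbf 1_A$ and $\psi_A=1$ on an interval of length $|A|/4$. For disjoint intervals $A_j$,
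\begin{equation}\label{CM}
\Big\|\sum_jx_j\psi_{A_j}\Big\|_\HC^2\le C\sum_jx_j^2|A_j|^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ with compact support in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $\chi_A$ be its affine copy on $A$, and put $h=\sum x_j\chi_{A_j}$. Then
\[
\int\frac{|\hat h|^2}{\phi^0}=c_1\iint\frac{|h(t)-h(t')|^2}{|t-t'|^{2-\gamma}}\,dt\,dt'+c_2\int|h^{(n_0)}|^2\le C\sum_jx_j^2|A_j|^\gamma .
\]
For the inequality, note that at most two indices $j$ contribute to $h(t)-h(t')$, and rescale each $A_j$. By Parseval's identity and the Cauchy--Schwarz inequality, every finite signed measure $\mu$ satisfies
\begin{equation}\label{CS}
\Big|\int h\,d\mu\Big|^2\le C\Big(\sum_jx_j^2|A_j|^\gamma\Big)\int|\hat\mu|^2\phi^0 .
\end{equation}

If $s\ge\frac12$, let $\psi_A$ be obtained from $\chi_A$ by averaging over the steps of length $\sigma$. A linear form on step functions is given by a measure $\mu$ with a $\sigma$-step density. Its value at $\sum x_j\psi_{A_j}$ is $\int h\,d\mu$. Its variance at $Y$ is at least $c\int|\hat\mu|^2|x|^{\gamma-1}dx\ge c\int|\hat\mu|^2\phi^0$.

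If $s<\frac12$, let $\psi_A(t)=\chi_A(\Delta\lfloor t/\Delta\rfloor)$. A linear form acts on $\Delta$-step functions as a measure $\mu$ carried by $\Delta\mathbb Z$. Its variance at $Y$ is at least $\frac12\int_{-\pi/\Delta}^{\pi/\Delta}|\hat\mu|^2\phi_\Delta$. This is again at least $c\int_\R|\hat\mu|^2\phi^0$, because $\hat\mu$ is periodic and $\sum_j\phi^0(x+2\pi j/\Delta)\le C\phi^0(x)$ for $|x|\le\pi/\Delta$.

In both cases \eqref{CM} follows from \eqref{CS}.
\end{proof}

\begin{lemma}\label{field}
For every $p\ge4$ there is a constant $\ell_0\ge1$ with the following property. To each grid interval $I\subset[0,T)$ with $|I|\ge\ell_0$ one can attach a random vector $u_I\in\HC$ such that the signed measure
\[
\nu_I(A):=D_{u_I}F(A)
\]
is carried by $I$ and has total mass $1$. For all intervals $A\subset I$,
\begin{equation}\label{nu}
\|\nu_I(A)\|_{1,p}\le C\big(|A|/|I|\big)^\alpha,\qquad\|u_I\|_{2,p}\le C|I|^{-\alpha}.
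\end{equation}
For disjoint intervals $I$, random coefficients $a_I$ and $2\le p'\le p/2$,
\begin{equation}\label{div}
\Big\|\delta\Big(\sum_Ia_Iu_I\Big)\Big\|_{p'}\le C\Big(\sum_I|I|^{-2\alpha}\|a_I\|_{1,2p'}^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m$ be a large integer, $\ell_0=16m$, and $\beta=\alpha+\gamma/2=1-(q-1)\gamma/2$. Choose disjoint grid intervals $A_1,\dots,A_m\subset I$ with lengths in $[|I|/(2m),|I|/m]$, and write $\psi_j=\psi_{A_j}$. Define
\[
g_j:=D_{\psi_j}F(I)=q\int\psi_j(t)\,\wick{Y_t^{q-1}}\,dt,\qquad u_I:=\sum_{j=1}^m\frac{g_j}{|g|^2}\,\psi_j .
\]
Provided that $g\ne0$, the measure $\nu_I$ is carried by $I$ and $\nu_I(I)=1$. By \eqref{cov} and \eqref{hyper}, for every interval $A$ and every finite $p''$,
\begin{equation}\label{num}
\|D_{\psi_j}F(A)\|_{2,p''}\le C|A|^\beta .
\end{equation}

Next we bound $|g|$ from below. Put $h_j=c|I|^{-\gamma/2}\psi_j$. For small $c$, \eqref{CM} gives $\sum h_j\otimes h_j\le\mathrm{Id}_\HC$. Hence $Y$ has the law of $Y'+\sum\xi_jh_j$, where $Y'$ is Gaussian and the $\xi_j$ are standard normal, all independent. The $\psi_j$ have disjoint supports. Given $Y'$, the variable $g_j$ is therefore a polynomial of degree $q-1$ in $\xi_j$ alone. Its leading coefficient is
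\[
q\big(c|I|^{-\gamma/2}\big)^{q-1}\int\psi_j^q\ \ge\ c'|I|^\beta .
\]
A monic polynomial of degree $d$ has modulus at most $x$ on a set of length at most $2dx^{1/d}$. By conditional independence,
\[
\PP\big(|g|\le x|I|^\beta\big)\le Cx^{m/(q-1)}\qquad(x>0).
\]
So $|g|/|I|^\beta$ has bounded negative moments of every order less than $m/(q-1)$. Fix $m$ large in terms of $p$ and $q$. Differentiating $g_j/(|g|^2+x)$ twice, using \eqref{num} and letting $x\downarrow0$, we get
\[
\big\|g_j/|g|^2\big\|_{2,2p}\le C|I|^{-\beta}.
\]
Together with \eqref{num}, \eqref{CM} and $\beta\ge\alpha$, this proves \eqref{nu}.

Finally, \eqref{CM} remains valid for coefficients in a Hilbert space. Apply it to $\sum a_Iu_I$ and to its derivative, and use Minkowski's inequality in $L^{p'/2}$. This gives
\[
\Big\|\sum_Ia_Iu_I\Big\|_{1,p'}^2\le C\sum_I|I|^{\gamma-2\beta}\|a_I\|^2_{1,2p'}.
\]
Since $\gamma-2\beta=-2\alpha$, \eqref{div} follows from \eqref{meyer}.
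\end{proof}

The next proposition is the core of the paper. It splits the evolution in $s$ into a transport inside given blocks and a change of the block sums. The second part can be estimated either as a transport or in total variation.

For members $K,K'$ of a partition $\KC$ into intervals, set
\[
\omega(K,K'):=\sup_{t\in K}\int_{K'}(1+|t-t'|)^{-1-\eta}dt'.
\]
For $K'\ne K$ the supremum is the value at the endpoint of $K$ nearest to $K'$. Hence $\sum_{K'}\omega(K,K')\le C$ for every partition. We will require that
\begin{equation}\label{part}
\sup_{K\in\KC}\sum_{K'\in\KC}\omega(K,K')\Big(1+\frac{|K|}{|K'|}\Big)\le C .
\end{equation}
This holds in particular when all blocks have the same length.

\begin{proposition}\label{key}
Fix an integer $N\ge2$, and take $\ell_0$, $u_I$, $\nu_I$ from Lemma \ref{field} with $p=2^{N+4}N$. Let $\KC$ be a partition of $[0,T)$ into grid intervals of length at least $\ell_0$ that satisfies \eqref{part}. Each $K\in\KC$ can be cut into cells, independently of $s$, $\sigma$ and the other blocks, so that the following holds.

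For $0<s<1$ there are a random signed measure $V$ and random variables $\zeta_K$ such that, for all test functions,
\begin{equation}\label{decomp}
\frac d{ds}\E\varphi(F^s)=\E\langle\nabla\varphi(F),V\rangle+\sum_{K\in\KC}\E\langle\nabla\varphi(F),\zeta_K\nu_K\rangle .
\end{equation}
We have $V(K)=0$ for every $K\in\KC$. If $t\in K$ is an endpoint of a cell, then
\begin{equation}\label{V}
\|V([0,t))\|_N\le C|K|^{1-\alpha+1/N}.
\end{equation}
For every interval $A\subset K$,
\begin{equation}\label{zeta}
\|\zeta_K\nu_K(A)\|_N\le C|K|^{1-\alpha}.
\end{equation}
For every subfamily $\KC'\subset\KC$,
\begin{equation}\label{source}
\Big|\sum_{K\in\KC'}\E\langle\nabla\varphi(F),\zeta_K\nu_K\rangle\Big|\le C\|\varphi\|_\infty\Big(\sum_{K\in\KC'}|K|^{2-4\alpha}\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a random multiscale decomposition.} Put $L_i(K)=\ell_0(|K|/\ell_0)^{i/N}$. Start from $\DC_N(K)=\{K\}$. For $i=N-1,\dots,0$, obtain $\DC_i(K)$ by cutting every member of $\DC_{i+1}(K)$ into grid intervals with lengths in $[L_i(K),4L_i(K)]$. Let $\DC_i=\bigcup_K\DC_i(K)$. The cells are the members of $\DC_0$.

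Define random linear maps on signed measures by
\[
J_i\mu:=\sum_{I\in\DC_i}\mu(I)\nu_I,\qquad E_{N+1}:=\mathrm{Id},\qquad E_i:=(\mathrm{Id}-J_i)E_{i+1}\quad(0\le i\le N).
\]
Since $\nu_I$ is carried by $I$ and has mass $1$, the measure $E_i\mu$ gives zero mass to every member of $\DC_j$ for $i\le j\le N$. In particular $E_0=0$. If $B\subset K$, then $E_i\e_B$ is carried by $K$. For $A\subset I\in\DC_i$,
\begin{equation}\label{rec}
E_i\e_B(A)=E_{i+1}\e_B(A)-E_{i+1}\e_B(I)\,\nu_I(A).
\end{equation}

Let $p_i=2^{i+3}N$. We claim that, for $0\le i\le N+1$,
\begin{align}
\sum_{A\in\DC_j}\|E_i\e_B(A)\|_{1,p_i}^2&\le C&&\text{for all $j$ and all cells $B$},\label{E1}\\
\sum_{B\subset K}\|E_i\e_B(A)\|_{1,p_i}&\le C|A|^\alpha|K|^{1-\alpha}&&\text{for all intervals $A\subset K$ made of cells}.\label{E2}
\end{align}
For $i=N+1$, the first sum equals $1$ and the second is at most $|A|$. We proceed by downward induction, using \eqref{meyer} and $p_{i+1}=2p_i\le p$.

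In \eqref{E1} the sum vanishes if $j\ge i$. If $j<i$, use \eqref{rec}, \eqref{nu} and
\[
\sum_{A\in\DC_j,\,A\subset I}(|A|/|I|)^{2\alpha}\le1,
\]
which holds because $2\alpha>1$. In \eqref{E2}, the members of $\DC_i$ contained in $A$ carry no mass. After removing them we are left with at most two intervals, each inside one $I\in\DC_i$. For such an interval $A'$, \eqref{rec} and \eqref{nu} give the bound
\[
C|K|^{1-\alpha}\big(|A'|^\alpha+|I|^\alpha(|A'|/|I|)^\alpha\big).
\]
This proves the claim.

Set $P_i=E_i+E_{i+1}$ for $i<N$, and $P_N=2E_N$. Let $t\in K$ be an endpoint of a cell. For $i\le N$, the value $E_i\e_B([0,t))$ is unchanged if $[0,t)$ is intersected with the member of $\DC_i$ containing $t$. Hence $P_i\e_B([0,t))=0$ unless $B\subset K$, and \eqref{E2} gives
\begin{equation}\label{P}
\sum_{B\subset K}\|P_i\e_B([0,t))\|_{1,8N}\le C|K|^{1-\alpha+1/N}L_i(K)^\alpha .
\end{equation}

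\emph{Step 2: splitting the second order term.} Let $G_i=J_iE_{i+1}=E_{i+1}-E_i$. Then $\sum_{i=0}^NG_i=\mathrm{Id}$ and $\sum_{j<i}G_j=E_i$. Write $\varphi''[\cdot,\cdot]$ for the Hessian of $\varphi$ at $F$. In \eqref{deriv}, expand both arguments along the $G_i$. By the symmetry of $M$ and $\varphi''$, we may always put the coarser scale in the first argument. Therefore
\begin{equation}\label{split}
\begin{split}
\sum_{B,B'}M(B,B')\varphi''[\e_{B'},\e_B]
&=\sum_{i=0}^N\sum_{B,B'}M(B,B')\,\varphi''[G_i\e_{B'},(2E_i+G_i)\e_B]\\
&=\sum_{i=0}^N\sum_{I\in\DC_i}\varphi''[\nu_I,\mu_{i,I}]+\sum_{K,K'}M(K,K')\,\varphi''[\nu_{K'},\nu_K].
\end{split}
\end{equation}
Here $M(K,K')=\sum_{B\subset K,B'\subset K'}M(B,B')$ and
\[
\mu_{i,I}:=\sum_{B,B'}M(B,B')\,E_{i+1}\e_{B'}(I)\;P_i\e_B .
\]

\emph{Step 3: the first sum in \eqref{split}.} The chain rule gives $\varphi''[\nu_I,\e_B]=D_{u_I}(\partial_B\varphi(F))$. By \eqref{ibp}, the term of index $i$ has expectation $\E\langle\nabla\varphi(F),V_i\rangle$, where
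\[
V_i(A):=\delta\Big(\sum_{I\in\DC_i}\mu_{i,I}(A)\,u_I\Big).
\]
Since $P_i\e_B(K)=0$, we have $V_i(K)=0$ for all $K$. Let $t\in K$ be an endpoint of a cell. The inequalities of H\"older and Minkowski, with \eqref{M}, \eqref{E1} and \eqref{P}, give for each $K'$
\[
\Big(\sum_{I\in\DC_i(K')}\|\mu_{i,I}([0,t))\|_{1,2N}^2\Big)^{1/2}\le C|K|^{1-\alpha+1/N}L_i(K)^\alpha\,\omega(K,K').
\]
Apply \eqref{div} in each $K'$ and sum. Since $L_i(K)/L_i(K')=(|K|/|K'|)^{i/N}$, condition \eqref{part} yields
\begin{equation}\label{Vi}
\|V_i([0,t))\|_N\le C|K|^{1-\alpha+1/N}\sum_{K'}\omega(K,K')\Big(\frac{|K|}{|K'|}\Big)^{\alpha i/N}\le C|K|^{1-\alpha+1/N}.
\end{equation}

\emph{Step 4: the second sum in \eqref{split}.} Put $w_K=\sum_{K'}M(K,K')u_{K'}$ and $\zeta_K=\delta(w_K)$. By \eqref{meyer}, \eqref{M}, \eqref{nu} and \eqref{part},
\begin{equation}\label{w}
\|\zeta_K\|_{1,2N}\le C\|w_K\|_{2,2N}\le C\sum_{K'}|K|\,\omega(K,K')\,|K'|^{-\alpha}\le C|K|^{1-\alpha}.
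\end{equation}
The second sum equals $\sum_K\sum_B\nu_K(B)D_{w_K}(\partial_B\varphi(F))$. By \eqref{ibp}, its expectation is
\[
\sum_K\E\big\langle\nabla\varphi(F),\ \zeta_K\nu_K-D_{w_K}\nu_K\big\rangle .
\]
The measure $D_{w_K}\nu_K$ is carried by $K$. Its total mass is zero, because $\nu_K(K)=1$ identically. By \eqref{nu} and \eqref{w}, $\|D_{w_K}\nu_K(A)\|_N\le C|K|^{1-\alpha}$ for intervals $A\subset K$. Thus
\[
V:=\sum_{i=0}^NV_i-\sum_KD_{w_K}\nu_K
\]
satisfies $V(K)=0$, \eqref{decomp} and, by \eqref{Vi}, also \eqref{V}. The bound \eqref{zeta} follows from \eqref{nu} and \eqref{w}.

Finally, $\langle\nabla\varphi(F),\nu_K\rangle=D_{u_K}\varphi(F)$. So the sum in \eqref{source} equals
\[
\E\Big[\varphi(F)\,\delta\Big(\sum_{K\in\KC'}\zeta_Ku_K\Big)\Big],
\]
and \eqref{source} follows from \eqref{div} and \eqref{w}.
\end{proof}

In each application we integrate \eqref{decomp} over $s$ and let $\sigma\to0$. The vector $F^0$ consists of the increments of $S$ over the cells, while $F^1$ converges in $L^2$ to the increments of $R$.

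\subsection{Total variation bounds for the moment estimator}

\begin{theorem}\label{tv}
For all $k\ge1$ and all $\ell\in\Delta\N$ with $\ell\ge1$,
\[
d_{TV}\big((S_{j\ell})_{j\le k},(R_{j\ell})_{j\le k}\big)\le C\sqrt k\,\ell^{1-2\alpha}.
\]
If $d$ is any of $d_{TV}$, $d_{Kol}$, $d_W$, and $T_n\ge1$, then
\[
d\big(T_n^{-\alpha}S_{T_n},R_1\big)\le CT_n^{1-2\alpha}.
\]
\end{theorem}

\begin{proof}
Take $N=2$. After enlarging $C$ we may assume $\ell\ge\ell_0$. Let $\KC$ consist of $k$ blocks of length $\ell$, and let $\varphi$ depend only on the block sums. The term containing $V$ in \eqref{decomp} then vanishes, and \eqref{source} gives the first assertion.

The case $k=1$, with self-similarity, gives the second assertion for $d_{TV}$ and $d_{Kol}$. For $d_W$, use \eqref{zeta} with $A=K$ in place of \eqref{source}.
\end{proof}

\subsection{Strong approximation of the moment estimator}

To pass from high probability to probability one we use the following lemma. It is of the same kind as Thorisson's coupling theorem for group actions \cite{Th}, and we include a direct proof.

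\begin{lemma}\label{glue}
Let $\mathcal E$ be a Borel equivalence relation on a Polish space. Suppose that two probability measures $\mu,\nu$ have couplings $\pi_k$ with $\pi_k(\mathcal E)\to1$. Then they have a coupling carried by $\mathcal E$.
\end{lemma}

\begin{proof}
Let $\pi$ be a measure carried by $\mathcal E$ with marginals $\mu-\mu'$ and $\nu-\nu'$, where $\mu',\nu'\ge0$. Start with the mass $\mu'$ and move it by the transition kernel of $\pi_k$. At the arrival point $y$, stop the fraction $\frac{d\nu'}{d\nu}(y)$. Send the rest back by the reverse kernel of $\pi$, and repeat.

Suppose that the first $j$ departure measures sum to at most $\mu$. Then the arrivals sum to at most $\nu$, the stopped parts to at most $\nu'$, and the returned parts to at most $\mu-\mu'$. So the first $j+1$ departure measures also sum to at most $\mu$.

It follows that the moving mass tends to zero. The starting and stopping points therefore form a coupling $\pi'$ of $\mu'$ and $\nu'$. The mass that ever makes a move outside $\mathcal E$ is at most $\pi_k(\mathcal E^c)$. By symmetry and transitivity, $\pi'(\mathcal E^c)\le\pi_k(\mathcal E^c)$. Hence $\pi+\pi'|_{\mathcal E}$ is carried by $\mathcal E$, has marginals below $\mu$ and $\nu$, and has mass at least $\pi_k(\mathcal E)$.

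Start from $\pi=0$, perform this step for $k=1,2,\dots$, and take the increasing limit.
\end{proof}

\begin{theorem}\label{strong}
Let $\varepsilon>0$. For each of the following statements there is a coupling of $Z$ and $R$ under which it holds.
\begin{enumerate}
\item[(a)] For given $T\ge1$, \ $\E\sup_{t\le T}|S_t-R_t|\le CT^{1-\alpha+\varepsilon}$.
\item[(b)] For given $x\ge1$, \ $\PP\big(\sup_{t\ge1}t^{-\tau-\varepsilon}|S_t-R_t|>x\big)\le Cx^{-c}$.
\item[(c)] Almost surely, $S_t-R_t=O(t^{\tau+\varepsilon})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The oscillations of $S$ and $R$ over a cell have bounded moments of every order. For $S$ this is Minkowski's inequality. For $R$ it follows from \eqref{hyper} and Kolmogorov's criterion. Consequently, for every $\varepsilon'>0$,
\[
\E\sup_B\,(1+\inf B)^{-\varepsilon'}\big(\operatorname{osc}_BS+\operatorname{osc}_BR\big)\le C .
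\]
Also, a coupling of the cell increments extends to a coupling of $Z$ and $R$ through regular conditional distributions. So in (a) and (b) it suffices to let $t$ range over endpoints of cells.

(a) Enlarging $T$ by a bounded amount, we may assume $T\in\Delta\N$ and $T\ge\ell_0$. Take $\KC=\{K\}$ with $K=[0,T)$, and use the norm $|\mu|=\max_t|\mu([0,t))|$. There are at most $T$ cells, so \eqref{V} and \eqref{zeta} give
\[
\E|V|+\E|\zeta_K\nu_K|\le CT^{1-\alpha+2/N}.
\]
This bounds \eqref{decomp} for every $1$-Lipschitz test function. Choose $N\ge2/\varepsilon$ and apply Kantorovich duality.

(b) Choose $\lambda$ and $N$ such that
\[
\frac1{4\alpha-1}<\lambda<1,\qquad\lambda\Big(1-\alpha+\frac1N\Big)+\frac2N\le\tau+\varepsilon .
\]
Partition $[0,\infty)$ into consecutive blocks, the block starting at $t$ having length $\Delta\lceil\ell_0(1+t)^\lambda/\Delta\rceil$. Then $|K|\asymp(1+t)^\lambda$ for all $t\in K$.

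We check \eqref{part} for a block $K$ starting at $t$. Blocks $K'$ with $1+\inf K'\ge(1+t)/(8\ell_0)$ satisfy $|K|/|K'|\le C$, so their total contribution is bounded. There are at most $C(1+t)^{1-\lambda}$ other blocks. Each lies in $[0,(1+t)/2]$, hence $\omega(K,K')\le C|K'|/(1+t)$, and it contributes at most $C|K|/(1+t)$. This proves \eqref{part}.

Let $T$ be an endpoint of a block, and use the norm
\[
|\mu|=\max_{0<t\le T}t^{-\tau-\varepsilon}|\mu([0,t))|.
\]
By \eqref{V}, $\E|V|^N\le C\sum_tt^{-2}\le C$. By \eqref{zeta}, $\E|\zeta_K\nu_K|\le C|K|^{1-\alpha+1/N}\le C|K|$. We use the last bound for the blocks starting before $\sqrt x$, whose total length is at most $C\sqrt x$. For the remaining blocks we use \eqref{source}, noting that
\[
\sum_{K\subset[\sqrt x,\infty)}|K|^{2-4\alpha}\le C\int_{\sqrt x}^\infty t^{-\lambda(4\alpha-1)}dt\le Cx^{-c}.
\]
We obtain, uniformly in $T$,
\[
|\E\varphi(F^0)-\E\varphi(F^1)|\le C\sqrt x\,\operatorname{Lip}(\varphi)+Cx^{-c}\|\varphi\|_\infty .
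\]
Let $\sigma\to0$ and apply Kantorovich duality to the metric $\min(1,|\mu-\mu'|/x)$. This gives a coupling of the cell increments of $S$ and $R$ on $[0,T)$ whose difference has norm greater than $x$ with probability at most $Cx^{-c}$.

Extend these couplings to all the cells of $[0,\infty)$. Their marginals are fixed, so they have a weak limit point in the product topology as $T\to\infty$. The event that the weighted difference exceeds $x$ before a given time is open. The bound therefore passes to the limit, which proves (b).

(c) Call two continuous paths equivalent when their difference is $O(t^{\tau+\varepsilon})$. By (b), Lemma \ref{glue} applies to the laws of $S$ and $R$.
\end{proof}

\subsection{Optimality of the exponents}

By \eqref{cov}, for $1\le m\le q$,
\begin{equation}\label{pow}
\big|r(t,t')^m-a^m|t-t'|^{-m\gamma}\big|\le C\min\big(|t-t'|^{-q\gamma},|t-t'|^{-1-\eta}\big).
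\end{equation}
The right side is integrable. With $r$ the covariance of $Z^\Delta$ on the whole line, we may thus define
\begin{equation}\label{b}
b_\Delta:=\frac{q!}\Delta\int_0^\Delta\int_\R\big(r(t,t')^q-a^q|t-t'|^{-q\gamma}\big)\,dt'dt .
\end{equation}
This is the finite part of the divergent series $q!\,\Delta\sum_k\rho(k\Delta)^q$. By \eqref{pow} and periodicity, for $\ell\in\Delta\N$ with $\ell\geq1$,
\begin{equation}\label{var}
\E S_\ell^2-\E R_\ell^2=b_\Delta\ell+O(\ell^{1-\eta}).
\end{equation}

We detect this discrepancy with a quadratic statistic from which the long memory has been removed. Tudor and Viens \cite{TV} used a related correction for the quadratic variation of the Rosenblatt process.

\begin{theorem}\label{lower}
Assume $|b_\Delta|\ge b>0$, and let the constants depend also on $b$.
\begin{enumerate}
\item[(a)] For $k\ge1$ and $\ell\in\Delta\N$ with $\ell\ge C$,
\[
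d_{TV}\big((S_{j\ell})_{j\le k},(R_{j\ell})_{j\le k}\big)\ge1-C\big(k^{-1}\ell^{4\alpha-2}+k^{-2\gamma}\big).
\]
\item[(b)] For $0<x<1$, all $T\ge T(x)$ and every coupling,
\[
\PP\Big(\sup_{t\le T}|S_t-R_t|\le xT^\tau\Big)\le C\sqrt x .
\]
In particular, the event $S_t-R_t=o(t^\tau)$ has probability zero under every coupling.
\item[(c)] For $\varepsilon>0$ and large $T_n$, each of the three distances between $T_n^{-\alpha}S_{T_n}$ and $R_1$ is at least $cT_n^{1-2\alpha-\varepsilon}$. In particular, $\E|S_{T_n}-R_{T_n}|\ge cT_n^{1-\alpha-\varepsilon}$ under every coupling.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0\le m\le q-1$ and $j\ge0$, put $\kappa_m(j)=\int_0^1\int_j^{j+1}|t-t'|^{-m\gamma}dt'dt$. Since $\kappa_m(j)\sim j^{-m\gamma}$, these $q$ sequences are linearly independent on $\{1,\dots,J\}$ for some $J$. Hence there are $c_0=1,c_1,\dots,c_J$ with
\begin{equation}\label{cancel}
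\sum_{j=0}^Jc_j\kappa_m(j)=0\qquad(0\le m\le q-1).
\end{equation}
We may assume $k\ge2J$. Define
\[
y_j=\ell^{-\alpha}(S_{(j+1)\ell}-S_{j\ell}),\qquad\Theta_i=y_i\sum_{j=0}^Jc_jy_{i+j},\qquad Q=\sum_{i=0}^{k-J-1}\Theta_i .
\]
Define $\bar y_j$ and $\bar Q$ in the same way from $R$.

By \eqref{pow}, $\E y_0y_j-\E\bar y_0\bar y_j=O(\ell^{1-2\alpha-\eta})$ for $1\le j\le J$. With \eqref{var}, this gives for large $\ell$
\begin{equation}\label{gap}
|\E Q-\E\bar Q|\ge ck\ell^{1-2\alpha}.
\end{equation}

We now bound the variances. The rescaled kernel $\tilde r(t,t')=\ell^\gamma r(\ell t,\ell t')$ satisfies \eqref{cov}. By \eqref{pow} and \eqref{cancel}, the numbers
\[
A_m:=\sum_{j=0}^Jc_j\int_0^1\int_j^{j+1}\tilde r(t,t')^m\,dt'dt\qquad(0\le m\le q-1)
\]
satisfy $|A_m|\le C\ell^{m\gamma-1}\le C\ell^{1-2\alpha}$.

Let $d\ge2J+4$, and expand $\operatorname{Cov}(\Theta_0,\Theta_d)$ by the diagram formula. A contributing diagram has $m\le q-1$ edges between the two vertices of $\Theta_0$, and $m$ edges between the two vertices of $\Theta_d$. Its other $2(q-m)$ edges join the two pairs. Each joining edge has value $ad^{-\gamma}+O(d^{-1-\eta})$, uniformly in the variables of integration. After integration and summation against the coefficients $c_j$, the diagram therefore contributes a constant multiple of
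\[
A_m^2(ad^{-\gamma})^{2(q-m)}+O(d^{-1-\eta}).
\]
For smaller $d$ the covariance is bounded, by \eqref{hyper}. Since $2\gamma<1$,
\[
\operatorname{Var}Q\le C\big(k+k^{2-2\gamma}\ell^{2-4\alpha}\big).
\]
The same computation applies to $W^\sigma$. Letting $\sigma\to0$ gives the same bound for $\bar Q$.

By Chebyshev's inequality, each of $Q$ and $\bar Q$ is within $\frac c4k\ell^{1-2\alpha}$ of its mean, with $c$ as in \eqref{gap}, except with probability at most
\[
\epsilon_{k,\ell}:=C\big(k^{-1}\ell^{4\alpha-2}+k^{-2\gamma}\big).
\]
This proves (a).

For (b), let $k=\lfloor T/\ell\rfloor$ and consider any coupling. On the event $\sup_{t\le T}|S_t-R_t|\le z$,
\[
|Q-\bar Q|\le Cz\ell^{-\alpha}\sum_{j<k}(|y_j|+|\bar y_j|).
\]
The right side has mean at most $Czk\ell^{-\alpha}$. On the other hand, $|Q-\bar Q|\ge\frac c2k\ell^{1-2\alpha}$ outside an event of probability $2\epsilon_{k,\ell}$. Markov's inequality gives
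\[
\PP\Big(\sup_{t\le T}|S_t-R_t|\le z\Big)\le2\epsilon_{k,\ell}+Cz\ell^{\alpha-1}.
\]
Take $z=xT^\tau$, and let $\ell$ be a grid point nearest to $xT^{1/(4\alpha-1)}$. The right side is then at most $C(x^{4\alpha-1}+x^\alpha)+o(1)$ as $T\to\infty$. This proves (b).

For (c), let $U=T_n^{-\alpha}S_{T_n}$. By \eqref{var},
\[
cT_n^{1-2\alpha}\le|\E U^2-\E R_1^2|\le2\int_\R|z|\,\big|\PP(U\le z)-\PP(R_1\le z)\big|\,dz .
\]
By \eqref{hyper}, the region $|z|>T_n^{\varepsilon/2}$ contributes $O(T_n^{-1})$. The rest is at most $2T_n^\varepsilon$ times the smaller of $d_{Kol}(U,R_1)$ and $d_W(U,R_1)$. Since $d_{Kol}\le d_{TV}$, (c) follows.
\end{proof}

\section{Applications to fractional Gaussian models}\label{appl}

\subsection{Fractional Ornstein--Uhlenbeck process of the first kind}

Let $B^H$ be a fractional Brownian motion with $H\in(\frac34,1)$, let $\theta>0$, and let $X$ solve
\[
dX_t=-\theta X_t\,dt+dB_t^H,\qquad X_0=0 .
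\]
Then $X_t=Z_t-e^{-\theta t}Z_0$, where $Z_t=\int_{-\infty}^te^{-\theta(t-u)}dB_u^H$ is stationary with variance $\rho(0)=H\Gamma(2H)\theta^{-2H}$. The moment estimator of the drift is
\[
\hat\theta_n:=\Big(\frac{H\Gamma(2H)}{v_n(X)}\Big)^{1/(2H)}.
\]
Its Rosenblatt limit was identified in \cite{HNZ}. In the notation above,
\[
q=2,\qquad\gamma=2-2H,\qquad a=\frac{H(2H-1)}{\theta^2},\qquad\alpha=2H-1,\qquad\tau=\frac{2-2H}{8H-5}.
\]

\begin{theorem}\label{fou}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For each $\Delta\in(0,1]$ there is a coupling such that, almost surely,
\[
\hat\theta_n=\theta\Big(1+\frac{R_{T_n}}{\rho(0)T_n}\Big)^{-1/(2H)}+O\big(T_n^{\tau-1+\varepsilon}\big).
\]
There is $\Delta_0(\theta,H)>0$ such that, for $\Delta\le\Delta_0$, no coupling makes the remainder $o(T_n^{\tau-1})$.
\item[(b)] For any steps $\Delta_n\le1$ with $T_n=n\Delta_n\to\infty$, there are couplings such that
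\[
\PP\Big(\max_{1\le k\le n}\big|t_k(v_k(X)-\rho(0))-R_{t_k}\big|>T_n^{\tau+\varepsilon}\Big)\longrightarrow0 .
\]
\item[(c)] If $d$ is any of $d_{TV}$, $d_{Kol}$, $d_W$, then for all $\Delta\le1$ and $T_n\ge1$,
\[
d\big(T_n^{2-2H}(v_n(X)-\rho(0)),R_1\big)\le C(\theta,H)\,T_n^{3-4H}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite{CKM}, $\rho(t)=at^{2H-2}+O(t^{2H-4})$, and $Z$ has spectral density
\[
\phi(x)=c_H\frac{|x|^{1-2H}}{\theta^2+x^2}.
\]
Since $\phi_\Delta\ge\phi$ on $[-\pi/\Delta,\pi/\Delta]$, Assumption $(\mathcal L)$ holds with $\eta=\gamma$ and $n_0=2$, uniformly in $\Delta$. Moreover,
\begin{equation}\label{init}
\sup_n\big|T_n(v_n(X)-\rho(0))-S_{T_n}\big|\le\Delta\sum_{i\ge0}e^{-\theta t_i}\big(Z_0^2+2|Z_0Z_{t_i}|\big),
\end{equation}
and the right side is bounded in $L^2$ uniformly in $\Delta$.

Part (b) follows from Theorem \ref{strong}(b), applied with $\varepsilon/3$ and $x=T_n^{\varepsilon/3}$. The expansion in (a) follows from Theorem \ref{strong}(c), because $R_t/t\to0$ almost surely and $v\mapsto v^{-1/(2H)}$ is a diffeomorphism near $\rho(0)$.

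For the same reason, a remainder $o(T_n^{\tau-1})$ would force $S_t-R_t=o(t^\tau)$. By Theorem \ref{lower}(b), it remains to show that $b_\Delta\neq0$ for small $\Delta$. By \eqref{pow} and dominated convergence,
\[
\lim_{\Delta\to0}b_\Delta=b_0:=2\int_\R\big(\rho(t)^2-a^2|t|^{-2\gamma}\big)dt
=\lim_{L\to\infty}\frac1L\Big(\operatorname{Var}\int_0^LZ_t^2dt-\operatorname{Var}R_L\Big).
\]
The noise $W$ has spectral density $\phi_W(x)=c_H\theta^{-2}|x|^{1-2H}>\phi(x)$. Hence
\[
b_0=\lim_{L\to\infty}\frac2L\iint\big(\phi(x)\phi(y)-\phi_W(x)\phi_W(y)\big)\Big|\int_0^Le^{it(x-y)}dt\Big|^2dx\,dy .
\]
The first factor is negative everywhere, and it is at most $-c$ on $[1,2]^2$. The integral of the second factor over that square is asymptotic to $2\pi L$. So $b_0<0$, which completes (a).

For $d_W$, part (c) follows from Theorem \ref{tv} and \eqref{init}. For $d_{TV}$ we use \cite[Theorem 2.1]{Ko}, which states the following. If $f,g$ are polynomials of degree at most two in a standard Gaussian vector, and the quadratic part of $g$ is at least $\Lambda|h|^2$ on some plane, with $\Lambda>0$, then $d_{TV}(f,g)\le C\Lambda^{-1}\|f-g\|_2$.

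Take $g=S_{T_n}$, whose quadratic part is $h\mapsto\int_0^{T_n}h^2$, and $f=T_n(v_n(X)-\rho(0))$. For large $T_n$, apply Lemma \ref{bump} with $s=0$ to two disjoint intervals of length comparable to $T_n$. This gives a plane with $\Lambda=cT_n^{1-\gamma}=cT_n^\alpha$. By \eqref{init}, $d_{TV}(f,g)\le CT_n^{-\alpha}\le CT_n^{1-2\alpha}$. Theorem \ref{tv} now gives (c) for $d_{TV}$, and hence for $d_{Kol}$.
\end{proof}

\begin{remark}
For $\frac58<H<\frac34$, the Kolmogorov and Wasserstein bounds of \cite{EC} have order $\Delta_n+T_n^{4H-3}$. Part (c) is their counterpart above $\frac34$. It holds in total variation and contains no term in $\Delta_n$. As an example of part (b), for $H=0.9$ the cumulative error of the SME has size $T^{4/5}$, and a Rosenblatt path follows it within $T^{1/11+\varepsilon}$.
\end{remark}

\subsection{Hermite variations of fractional Brownian motion}

Let $q\ge2$ and $H\in(1-\frac1{2q},1)$. Take $\Delta=1$ and $Z_k=B_{k+1}^H-B_k^H$, so that
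\[
S_n=\sum_{k<n}H_q(B^H_{k+1}-B^H_k),\qquad\alpha=1-q(1-H),\qquad\tau=\frac{q(1-H)}{3-4q(1-H)} .
\]

\begin{theorem}
The conclusions of Theorems \ref{tv}, \ref{strong} and \ref{lower} hold for these variations. In particular, the infimum of the exponents $\vartheta$ for which some coupling gives $S_n-R_n=O(n^\vartheta)$ almost surely is exactly $\tau$.
\end{theorem}

\begin{proof}
Put $\gamma=2-2H$ and $a=H(2H-1)$. Then
\[
\rho(k)=\int_0^1\int_k^{k+1}a|t-t'|^{-\gamma}dt'dt=ak^{-\gamma}+O(k^{-2-\gamma}).
\]
The spectral density is at least $c(1-\cos x)|x|^{-1-2H}\ge c'|x|^{\gamma-1}$ on $[-\pi,\pi]$. So $(\mathcal L)$ holds. By \eqref{b},
\[
b_1=q!\sum_{k\in\mathbb Z}\Big(\rho(k)^q-\int_0^1\int_k^{k+1}\big(a|t-t'|^{-\gamma}\big)^q\,dt'dt\Big).
\]
Every term is strictly negative by Jensen's inequality. Hence $b_1\ne0$.
\end{proof}

\begin{remark}
For this model, Theorem \ref{tv} replaces the total variation rate $n^{(1-2\alpha)/(2q)}$ of \cite{BN} by its $2q$th power. By Theorem \ref{lower}(c), the new exponent cannot be improved.
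\end{remark}

\begin{thebibliography}{99}

\bibitem{ALOV} V. Anh, N. Leonenko, A. Olenko and V. Vaskovych, On rate of convergence in non-central limit theorems, \emph{Bernoulli} 25 (2019).

\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu, Koml\'os--Major--Tusn\'ady approximation under dependence, \emph{Ann. Probab.} 42 (2014).

\bibitem{BN} J.-C. Breton and I. Nourdin, Error bounds on the non-normal approximation of Hermite power variations of fractional Brownian motion, \emph{Electron. Commun. Probab.} 13 (2008).

\bibitem{Ch} S. Chatterjee, A new approach to strong embeddings, \emph{Probab. Theory Related Fields} 152 (2012).

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein--Uhlenbeck processes, \emph{Electron. J. Probab.} 8 (2003).

\bibitem{CCK} E. Cs\'aki, M. Cs\"org\H{o} and R. Kulik, Strong approximations for long memory sequences based partial sums, counting and their Vervaat processes, arXiv:1302.3740.

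\bibitem{DM} R. L. Dobrushin and P. Major, Non-central limit theorems for non-linear functionals of Gaussian fields, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979).

\bibitem{DEKN} S. Douissi, K. Es-Sebaiy, G. Kerchev and I. Nourdin, Berry--Esseen bounds of second moment estimators for Gaussian processes observed at high frequency, arXiv:2102.04810.

\bibitem{EC} K. Es-Sebaiy and Y. Chen, New Berry--Esseen bounds for parameter estimation of Gaussian processes observed at high frequency, arXiv:2603.05163.

\bibitem{EV} K. Es-Sebaiy and F. Viens, Optimal rates for parameter estimation of stationary Gaussian processes, arXiv:1603.04542.

\bibitem{Fi} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992).

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter, \emph{Stat. Inference Stoch. Process.} 22 (2019).

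\bibitem{Ka} J.-P. Kahane, Sur le chaos multiplicatif, \emph{Ann. Sci. Math. Qu\'ebec} 9 (1985).

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, II, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975) and 34 (1976).

\bibitem{Ko} E. Kosov, Bounds for the total variation distance between second degree polynomials in normal random variables, arXiv:2105.04016.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \emph{Geom. Funct. Anal.} 25 (2015).

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Ta} M. S. Taqqu, Convergence of integrated processes of arbitrary Hermite rank, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979).

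\bibitem{Th} H. Thorisson, Transforming random elements and shifting random fields, \emph{Ann. Probab.} 24 (1996).

\bibitem{TV} C. A. Tudor and F. Viens, Variations and estimators for self-similarity parameters via Malliavin calculus, \emph{Ann. Probab.} 37 (2009).

\end{thebibliography}

\end{document}
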